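# Effects of depth and input correlation on the dimension of global minima of ℓ₂-regularized ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For one-dimensional inputs, Eshima and Yamada showed that the global minima of an ℓ₂-regularized two-layer ReLU network of width $m$ form a set of dimension $m-2$. Regularization thus leaves one flat direction per neuron, which comes from splitting neurons into parallel copies. We ask how many it leaves in a deep network. For every dataset, depth and power-law scaling of the hyperparameters, we prove that the dimension equals $\kappa m-b$ for all large $m$, and we identify the integer $\kappa$. Splitting alone would give $\kappa=h$ for $h$ hidden layers, but this fails already for two samples. Under weak regularization, we find all global minima of deep networks trained on two samples with opposite labels or on high-dimensional two-class Gaussian mixtures. The dimension is $h(m-2)$ when the class means form an obtuse angle and $(2h-1)m-(3h-1)$ when they form an acute one. The extra directions change the predictor. With $r$ outputs, the slope $hr$ occurs on an open set of datasets.

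## 1 Introduction

The global minima of ℓ₂-regularized two-layer ReLU networks with scalar output are obtained from finitely many neurons by reweighting, splitting and permuting [2, 3, 4]. Eshima and Yamada [1] made this set explicit for one-dimensional inputs and found that regularization lowers its dimension from $2m-2$ to $m-2$. Splitting, which adds one dimension per added neuron, has also been used to describe minimum-norm solutions of deep networks [5].

We ask whether the dimension remains affine in the width at every depth, and whether splitting accounts for its slope. The first answer is yes and the second is no. The second answer requires knowing the global minima of a deep network exactly, and we determine them for open families of correlated inputs. Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

**Problem Setting.** The inputs are the columns of $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, and the labels are $Y\in\mathbb R^{p\times n}$. A network $\theta=(W_1,\dots,W_{h+1})$ with $h$ hidden layers of width $m$ computes
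$$A_0=X,\qquad Z_l=W_lA_{l-1},\qquad A_l=(Z_l)_+,\qquad f_\theta(X)=\tfrac1\alpha W_{h+1}A_h .$$
The loss is $\frac12\|f_\theta(X)-Y\|^2+\frac\beta2\|\theta\|^2$, with Frobenius norms. Dividing each $W_l$ by $\alpha^{1/(h+1)}$ reduces it to the case $\alpha=1$:
$$L(\theta)=\tfrac12\|f_\theta(X)-Y\|^2+\tfrac\lambda2\|\theta\|^2,\qquad \lambda=\alpha^{2/(h+1)}\beta. \tag{1}$$
The width-dependent setting of [1] is $\alpha=m^a$, $\beta=m^{-\delta}$. It gives $\lambda=m^{2a/(h+1)-\delta}$, so results for small $\lambda$ apply at large width whenever $\delta>2a/(h+1)$.

We write $\Theta^*_\lambda(m)$ for the set of global minimizers of (1). This set is semialgebraic, so its dimension is the largest dimension of a $C^1$ submanifold inside it, as in [1]. The symbol $\cong$ denotes a semialgebraic homeomorphism.

## 2 Effects of depth on global optima

### 2.1 Affine growth of the dimension with width

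A **neuron** of layer $l$ is a row $z\in\mathbb R^n$ of $Z_l$, and its **pattern** is $\operatorname{sign}(z)\in\{-,0,+\}^n$. The **block rank** $\rho_l(\theta)$ is the largest number of linearly independent neurons in layer $l$ that share a pattern. Define
$$\kappa(\lambda)=\max\Bigl\{\sum_{l=1}^h\rho_l(\theta)\ \Bigm|\ \theta\in\Theta_\lambda^*(m),\ m\ge n(n+1)\Bigr\}.$$

**Theorem 1.** *The following hold for every dataset and every $h\ge1$.*

1. *For all $\lambda>0$ and $m\ge n(n+2)$, we have $|\dim\Theta_\lambda^*(m)-\kappa(\lambda)m|\le hn(n+1)^2$.*
2. *Let $\lambda$ be fixed, or let $\lambda=m^{2a/(h+1)-\delta}$. For all sufficiently large $m$, $\kappa(\lambda)$ has a constant value $\kappa$, and*
$$\dim\Theta_\lambda^*(m)=\kappa m-b$$
*with an integer $b$ independent of $m$.*
3. *Either $\kappa(\lambda)=0$ and zero is the only minimizer, or $h\le\kappa(\lambda)\le(h-1)n+\min(n,p)$.*

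For $h=p=1$, the slope is one for every input dimension unless the optimum collapses to zero. For $h\ge2$, unregularized minimizers have dimension of order $m^2$, because neurons disconnected from the output can be wired arbitrarily. Regularization therefore lowers the order of growth.

### 2.2 Change in global optima due to input correlation

For a positive definite $r\times r$ matrix $G$, let
$$\mathcal F_m(G)=\{A\in\mathbb R^{m\times r}\mid A\ge0\text{ entrywise},\ A^\top A=G\}.$$
Given a positive definite $2\times2$ matrix $G_0^*$ and a positive diagonal matrix $D$, set
$$G_l^*=D^{1/2}\bigl(D^{-1/2}G_0^*D^{-1/2}\bigr)^{1-l/h}D^{1/2},\qquad l=1,\dots,h. \tag{2}$$

**Theorem 2.** *Let $n=2$, $p=1$ and $y_1>0>y_2$. Let $x_1,x_2$ be nonzero and not positive multiples of each other. Let $G_0^*$ be $X^\top X$ with its off-diagonal entries replaced by their positive parts. There is $\lambda_0>0$ such that for $\lambda\le\lambda_0$ the function*
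$$D\mapsto h\operatorname{tr}\bigl[((G_0^*)^{-1}D)^{1/h}\bigr]+\frac{y_1^2}{D_{11}+\lambda}+\frac{y_2^2}{D_{22}+\lambda}$$
*has a unique minimizer among positive diagonal matrices. For this $D$ and every $m\ge2$, the global minimizers are exactly*
$$W_l=A_l(G_{l-1}^*)^{-1}A_{l-1}^\top\quad(l\le h),\qquad W_{h+1}=Y(D+\lambda I)^{-1}A_h^\top,$$
*where each $A_l\in\mathcal F_m(G_l^*)$ is arbitrary. Thus*
$$\Theta_\lambda^*(m)\cong\mathcal F_m(G_1^*)\times\dots\times\mathcal F_m(G_h^*). \tag{3}$$

For unit inputs with cosine $\varrho>0$ and labels $\pm1$, the cosine in layer $l$ is $\tanh\bigl((1-l/h)\operatorname{artanh}\varrho\bigr)$. The network opens the angle gradually and reaches a right angle only in the last hidden layer. Before that, the two representations have room to rotate inside the positive orthant.

The same description holds for larger samples. Fix nonempty classes $I_1,I_2$ with labels $+1,-1$, and let $c(i)$ be the class of sample $i$. Fix $\sigma>0$ and a positive semidefinite $2\times2$ matrix $M$ with $M_{12}\ne0$. Put $\Gamma^0_{ik}=M_{c(i)c(k)}+\sigma^2\mathbf 1[i=k]$.

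**Theorem 3.** *For every $h\ge2$ there are $\varepsilon,\lambda_0>0$ with the following property. Suppose that $\|X^\top X-\Gamma^0\|\le\varepsilon$, $\lambda\le\lambda_0$ and $m\ge2$. Then every global minimizer maps each class into a single ray in every hidden layer. Moreover, (3) holds for matrices $G_0^*,D$ independent of $m$. The off-diagonal entry of $G_0^*$ is positive if $M_{12}>0$ and zero if $M_{12}<0$.*

Consider the Gaussian mixture $x_i\sim N(\mu_{c(i)},\sigma^2I_d/d)$, where $\mu_1,\mu_2$ have Gram matrix $M$. For fixed $n$, the hypothesis holds with probability tending to one as $d\to\infty$. The conclusion is exact at finite $d$.

In Theorems 2 and 3 we call the data **acute** if $(G_0^*)_{12}>0$.

#### 2.2.1 Connectivity

The width at which the global minima become connected depends on neither depth nor correlation.

**Proposition 4.** *In Theorems 2 and 3, $\Theta_\lambda^*(2)$ has exactly $2^h$ connected components, and $\Theta_\lambda^*(m)$ is connected for $m\ge3$.*

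#### 2.2.2 Dimension

The dimension depends on both.

**Theorem 5.** *In Theorems 2 and 3, for every $m\ge2$,*
$$\dim\Theta_\lambda^*(m)=\begin{cases}(2h-1)m-(3h-1)&\text{if the data are acute},\\ h(m-2)&\text{otherwise.}\end{cases}$$

A one-dimensional dataset with inputs of both signs is equivalent to two antipodal samples, so the acute case cannot arise in the setting of [1]. At $h=1$ both formulas give $m-2$. For $n=2$, acute data attain the upper bound in Theorem 1(3).

At the smallest sufficient width, two-layer networks have finitely many minimizers [2]. On acute data, deep networks already have an $(h-1)$-dimensional family at that width.

Splitting preserves the predictor. The additional flat directions do not.

**Proposition 6.** *In the acute case of Theorem 2 with $h\ge2$, there is $t_0>0$ with the following property. For every $m\ge3$, any $m-2$ distinct points of $(0,t_0)$ are exactly the breakpoints in that interval of $t\mapsto f_\theta(x_1-tx_2)$, for some $\theta\in\Theta_\lambda^*(m)$.*

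### 2.3 Arbitrarily many flat directions per neuron with vector outputs

**Theorem 7.** *For all $h,r\ge1$ there are a dataset with $d=p=r$ and a number $\lambda_0>0$ with the following property. For each $\lambda\le\lambda_0$, every dataset in some neighborhood of this one satisfies*
$$\dim\Theta_\lambda^*(m)=h\Bigl(rm-\frac{r(r+1)}2\Bigr)\qquad\text{for all }m\ge r.$$

At any depth, splitting can therefore account for an arbitrarily small fraction of the dimension.

## 3 Conclusion

The global minima of a regularized deep ReLU network have a dimension that is eventually affine in the width. Its slope counts independent neurons with a common pattern. For weakly regularized two-class mixtures, each hidden layer but the last keeps two flat directions per neuron when the class means are positively correlated, and one when they are negatively correlated.

Our results concern global minimizers of bias-free networks under squared loss, and do not say which minimizer an optimizer finds. We have not determined whether $\kappa$ can exceed $2h-1$ for scalar outputs, or how large it can be as a function of $n$.

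# Appendix

## A Related Work

**Dimension of global minima.** Cooper [7] and Şimşek et al. [8] study unregularized networks. The descriptions in [2, 3, 4] use convex duality for two-layer or parallel architectures, and the slope one for $h=p=1$ also follows from them. Kobialka et al. [5] and Rügamer [6] study the manifold obtained by distributing the neurons of a minimum-norm network among copies. Theorems 5 and 7 show that such manifolds can have much smaller dimension than the set of global minima.

**Exact solutions of deep networks.** Ergen and Pilanci [11] treat rank-one and whitened inputs. Súkeník et al. [12] solve the two-class deep unconstrained features model, which corresponds to orthonormal inputs. They also reduce to one sample per class. Theorem 3 carries out such a reduction on an open set of correlated inputs, where the first-layer cost no longer separates over samples.

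**Tools.** The reduction to second moments and the width bound $n(n+1)$ in Appendix B.1 are due to Jacot et al. [9], who also relate deep networks to nonnegative factorizations. Lemma 9 is the usual balancing argument [14]. Lemma 10 quantifies the contraction property of Dirichlet forms [16], and Lemma 11 is the cost formula for deep linear networks [13]. The data in Lemma 13 are orthogonally separable in the sense of [15]. Bounding the weights through a Jacobian in Appendix B.3 follows [10].

## B Proofs for main

### B.1 Proofs for Subsection 2.1

We use four facts about semialgebraic sets [17, Chapter 4].

- The dimension of a finite union is the largest of the dimensions.
- Semialgebraic bijections preserve dimension.
- If all fibers of a semialgebraic surjection have dimension $k$ (at most $k$), the dimension of the source exceeds that of the target by $k$ (at most $k$).
- In a semialgebraic family, the parameters whose fiber has a given dimension form a semialgebraic set.

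**Lemma 8.** *Let $B=\sum_{j=1}^kz_jz_j^\top$ have rank $\rho$, where every $z_j$ has pattern $\pi$. The set of all $k$-tuples with pattern $\pi$ and the same $B$ has dimension $k\rho-\binom{\rho+1}2$.*

*Proof.* Write $B=R^\top R$ with $R\in\mathbb R^{\rho\times n}$. The solutions of $Z^\top Z=B$ are $Z=OR$ with $O^\top O=I_\rho$. They form a Stiefel manifold of the stated dimension. Columns of $R$ with $\pi_i=0$ vanish, and the other sign conditions are strict. The set is therefore a nonempty open subset of this manifold. ∎

**Lemma 9.** *Let $\theta$ have minimum norm among networks of its width with the same $f_\theta(X)$. Let $U$ and $V$ be the incoming and outgoing weight matrices of some neurons that share a layer and a pattern. Then $UU^\top=V^\top V$. In particular, the incoming and outgoing weights of each neuron have equal norms.*

*Proof.* For symmetric $E$ and small $t$, replacing $(U,V)$ by $(e^{tE}U,Ve^{-tE})$ preserves the pattern and hence $f_\theta(X)$. The derivative of $\|\theta\|^2$ at $t=0$ is $2\operatorname{tr}[E(UU^\top-V^\top V)]$, and it must vanish. ∎

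**Proof of Theorem 1.** Put $N=n(n+1)$ and $G_0=X^\top X$. The **moments** of layer $l$ are
$$(K_l,G_l)=(Z_l^\top Z_l,\ A_l^\top A_l)=\sum_j\bigl(z_jz_j^\top,\ (z_j)_+(z_j)_+^\top\bigr).$$
They lie in a space of dimension $N$.

A tuple $(Z_l)$ comes from a network exactly when $\operatorname{range}K_l\subseteq\operatorname{range}G_{l-1}$ for all $l$. The best such network is unique: $W_l=Z_lA_{l-1}^\dagger$, and $W_{h+1}$ is the ridge regression solution. Its loss is
$$\frac\lambda2\Bigl(\sum_{l=1}^h\operatorname{tr}(K_lG_{l-1}^\dagger)+\operatorname{tr}\bigl[Y(G_h+\lambda I)^{-1}Y^\top\bigr]\Bigr).$$
By Carathéodory's theorem for cones, the moments of any collection of neurons are also those of at most $N$ of them, rescaled. The set of optimal moments is therefore the same for all $m\ge N$. We identify $\Theta_\lambda^*(m)$ with the tuples $(Z_l)$ that have optimal moments.

*(1) Lower bound.* Take a minimizer attaining $\kappa=\kappa(\lambda)$. In each layer, keep $\rho_l$ independent neurons with a common pattern, and replace all the others by $N$ neurons with the same moments. Split the kept neurons into $m-N\ge n$ neurons. By Lemma 8,
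$$\dim\Theta_\lambda^*(m)\ge\sum_l\Bigl(\rho_l(m-N)-\tbinom{\rho_l+1}2\Bigr)\ge\kappa m-hN(n+1).$$

*Upper bound.* Fix optimal moments. Let $\mathcal Z_l\subset\mathbb R^n$ consist of the neurons that occur in some $m$-tuple with the moments of layer $l$, and put $k_l=\dim\mathcal Z_l$. The minimizers with these moments have dimension at most $m\sum_lk_l$.

Some pattern class of $\mathcal Z_l$ has dimension $k_l$, so it contains $k_l$ independent vectors. Choose $n$ tuples that together contain these vectors, concatenate them, and divide by $\sqrt n$. Doing this in every layer gives a minimizer of width $nm$ with $\rho_l\ge k_l$. Hence $\sum_lk_l\le\kappa$, and $\dim\Theta^*_\lambda(m)\le\kappa m+hN$.

*(2)* Suppose layer $l$ has $m_{l\pi}$ neurons of pattern $\pi$, and let $B_{l\pi}$ be the sum of their matrices $zz^\top$. These matrices determine the moments. By Carathéodory's theorem and splitting, the possible values of $B_{l\pi}$ depend on $m_{l\pi}$ only through $k_{l\pi}=\min(m_{l\pi},N)$.

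Let $\mathcal S_{k,\rho}(\lambda)$ be the set of optimal families $(B_{l\pi})$ that are possible for $k=(k_{l\pi})$ and have ranks $\rho=(\rho_{l\pi})$. There are finitely many pairs $(k,\rho)$. If $\mathcal S_{k,\rho}(\lambda)$ is nonempty, Lemma 8 shows that the minimizers with the given counts and ranks have dimension
$$\dim\mathcal S_{k,\rho}(\lambda)+\sum_{l,\pi}\Bigl(m_{l\pi}\rho_{l\pi}-\tbinom{\rho_{l\pi}+1}2\Bigr).$$

For $m>3^nN$, each layer has a pattern with $k_{l\pi}=N$. Given $(k,\rho)$, the expression is largest when all remaining neurons go to such a pattern of greatest rank. Thus $\dim\Theta_\lambda^*(m)$ is a maximum of finitely many affine functions of $m$ with integer coefficients. It is eventually affine, and its slope is $\kappa(\lambda)$ by (1).

The sets $\mathcal S_{k,\rho}(\lambda)$ form semialgebraic families. The list of affine functions is therefore the same for all sufficiently small $\lambda$, and likewise for all sufficiently large $\lambda$. This covers the width-dependent setting.

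*(3)* A nonzero minimizer has nonzero output, since otherwise zero would be better. So each layer has a nonzero neuron, and $\rho_l\ge1$. Always $\rho_l\le n$, and Lemma 9 gives $\rho_h\le p$. ∎

### B.2 Proofs for Subsection 2.2

Write $z_-=(-z)_+$. Call a positive definite matrix **strict** if all off-diagonal entries of its inverse are negative. In size two, this means that its own off-diagonal entry is positive. Constants $C$ never depend on $m$.

**Lemma 10.** *Restrict a network to $r$ samples. Suppose that $G_{l-1}$ has an inverse $\Lambda$ with nonpositive off-diagonal entries. Let $w_j$ be the rows of $W_l$, and let $w_j^\perp$ be their components orthogonal to the columns of $A_{l-1}$. Then*
$$\|W_l\|^2=\operatorname{tr}(\Lambda G_l)+E_l,\qquad E_l=\sum_j\bigl(\|w_j^\perp\|^2+q_\Lambda(z_j)\bigr),$$
*where $q_\Lambda(z)=z_-^\top\Lambda z_--2z_+^\top\Lambda z_-\ge0$. Moreover, $E_l=0$ exactly when $W_l=A_lA_{l-1}^\dagger$. If $G_{l-1}$ lies in a fixed compact set of strict matrices, then*
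$$\|z\|\|z_-\|\le Cq_\Lambda(z),\qquad \sum_j\|w_j\|\,\|(z_j)_-\|\le CE_l. \tag{4}$$

*Proof.* We have $\|w_j\|^2=\|w_j^\perp\|^2+z_j^\top\Lambda z_j$. Expanding $z=z_+-z_-$ gives the identity. The supports of $z_+$ and $z_-$ are disjoint, so $q_\Lambda(z)\ge0$, with equality exactly when $z_-=0$.

In the strict case, $Cq_\Lambda(z)\ge\|z_-\|^2+\|z_+\|\|z_-\|$, which gives the first inequality in (4). The second follows from $\|w_j\|\le\|w_j^\perp\|+C\|z_j\|$ and $2\|w^\perp\|\|z_-\|\le\|w^\perp\|^2+\|z_-\|^2$. ∎

**Lemma 11.** *For positive definite $G_0,\dots,G_k$,*
$$\sum_{l=1}^k\operatorname{tr}(G_{l-1}^{-1}G_l)\ge k\operatorname{tr}\bigl[(G_0^{-1}G_k)^{1/k}\bigr],$$
*with equality exactly when $G_l=G_0(G_0^{-1}G_k)^{l/k}$ for all $l$.*

*Proof.* Fix the endpoints. On a sublevel set of the left side, $G_l\preceq CG_{l-1}$ for all $l$. This bounds every $G_l$ above and below, so a minimizer exists. The critical point equations say that $G_{l-1}^{-1}G_l$ does not depend on $l$. This matrix is diagonalizable with positive eigenvalues, so it is determined by its $k$-th power $G_0^{-1}G_k$. ∎

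**Lemma 12.** *Let $G_0$ be a positive definite $2\times2$ matrix with $(G_0)_{12}\ge0$, and let $y_1>0>y_2$. Put*
$$\Phi(G)=h\operatorname{tr}\bigl[(G_0^{-1}G)^{1/h}\bigr]+y^\top G^{-1}y .$$

1. *On $\{G\succ0\mid G_{12}\ge0\}$, $\Phi$ has a unique minimizer $D$. It is diagonal, and $R(G_0,y)=\Phi(D)$ is smooth in $(G_0,y)$.*
2. *Suppose that $W_2,\dots,W_{h+1}$ map the columns of $A_1\ge0$ to the outputs $y_1,y_2$. Then*
$$\Delta:=\operatorname{tr}(G_0^{-1}G_1)+\sum_{l=2}^{h+1}\|W_l\|^2-R(G_0,y)\ \ge\ \sum_{l=2}^hE_l\ \ge\ 0.$$
*We have $\Delta=0$ exactly when the $G_l$ are given by (2) with $G_0^*=G_0$, $W_l=A_lA_{l-1}^\dagger$ for $2\le l\le h$, and $W_{h+1}=y^\top A_h^\dagger$.*
3. *Fix $y$, and let $G_0$ range over a compact set of strict matrices. If $\Delta$ is small enough, then $G_1,\dots,G_{h-1}$ lie in a fixed compact set of strict matrices, $G_h\succeq I/C$, and $(G_h)_{12}\le C\Delta$.*

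*Proof.* (1) The signs of $y$ give $y^\top G^{-1}y\ge\sum_cy_c^2(G^{-1})_{cc}$. Hence $\Phi$ has compact sublevel sets. The gradient of its first term is the positive definite matrix
$$G_0^{-1/2}\bigl(G_0^{-1/2}GG_0^{-1/2}\bigr)^{1/h-1}G_0^{-1/2},$$
while the gradient of its second term has rank one. Thus $\nabla\Phi$ never vanishes. Every minimizer therefore lies on the boundary $G_{12}=0$ and satisfies $\partial\Phi/\partial G_{12}>0$.

Now take $G=\operatorname{diag}(e^{t_1},e^{t_2})$, and let $e^{\phi_1}\ge e^{\phi_2}$ be the eigenvalues of $G_0^{-1}G$. The function
$$\phi_1=\max_{\|v\|=1}\log\sum_c(G_0^{-1/2}v)_c^2\,e^{t_c}$$
is convex in $t$, and $\bar\phi=(\phi_1+\phi_2)/2$ is affine. The first term of $\Phi$ equals $2he^{\bar\phi/h}\cosh((\phi_1-\bar\phi)/h)$, which is log-convex. The second term, $\sum_cy_c^2e^{-t_c}$, has positive definite Hessian. This gives uniqueness, and the implicit function theorem gives smoothness.

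(2) Each $G_l$ with $l\ge1$ is invertible. Otherwise the columns of $A_l$ would be nonnegative multiples of one vector, and positive homogeneity would rule out outputs of opposite signs. Since $(G_l)_{12}\ge0$, Lemma 10 applies to layers $2,\dots,h$. Also $\|W_{h+1}\|^2\ge y^\top G_h^{-1}y$, with equality exactly at $y^\top A_h^\dagger$. Now apply Lemma 11 and part (1). The equality path in Lemma 11 is (2).

(3) Consider $\sum_{l\le h}\operatorname{tr}(G_{l-1}^{-1}G_l)+y^\top G_h^{-1}y$ on positive definite tuples with $(G_h)_{12}\ge0$. Its sublevel sets are compact, uniformly in $G_0$, and its only minimizer is (2). So small $\Delta$ forces each $G_l$ to be near $G_l^*$.

A positive power of a positive definite $2\times2$ matrix $P$ has the form $sI+s'P$ with $s'>0$. Consequently
$$\operatorname{sign}(G_l^*)_{12}=\operatorname{sign}(G_0^*)_{12}\qquad(l<h). \tag{5}$$
This proves strictness. Finally, $\partial\Phi/\partial G_{12}>0$ near $D$, so
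$$\Delta\ge\Phi(G_h)-\Phi(\operatorname{diag}G_h)\ge(G_h)_{12}/C.\qquad∎$$

**Lemma 13.** *Suppose that $x_i\cdot x_k$ is positive within classes and negative across classes. Suppose there are $\gamma_i>0$ such that $u_c=\sum_{i\in I_c}\gamma_ix_i$ satisfies $u_c\cdot x_i=1$ for $i\in I_c$. Then*
$$\|w\|^2\ge\sum_i\gamma_i(w\cdot x_i)_+^2,$$
*with equality exactly when $w$ is a nonnegative multiple of $u_1$ or $u_2$.*

*Proof.* Put $t_i=(w\cdot x_i)_+$, $v=\sum_i\gamma_it_ix_i$ and $s=w\cdot v=\sum_i\gamma_it_i^2$. Dropping the cross-class terms and using $2t_it_k\le t_i^2+t_k^2$ gives $\|v\|^2\le s$. Hence
$$\|w\|^2=\|w-v\|^2+2s-\|v\|^2\ge s.$$
Equality requires $w=v$, with $t$ constant on each class and zero on one of them. Conversely, $u_c$ gives equality because $\|u_c\|^2=\sum_{i\in I_c}\gamma_i$. ∎

**Lemma 14.** *Let $\mathcal R(\hat Y)$ be the minimum of $\|\theta\|^2$ subject to $f_\theta(X)=\hat Y$. Suppose that near $Y$ it is $C^2$ and independent of $m\ge2$. Then for small $\lambda$, the set $\Theta_\lambda^*(m)$ consists of the minimum-norm interpolants of a single $\hat Y$ near $Y$, independent of $m$.*

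*Proof.* A minimizer has minimum norm among the interpolants of its own output $\hat Y$, and $\|\hat Y-Y\|^2\le\lambda\mathcal R(Y)$. For small $\lambda$, the function $\|\hat Y-Y\|^2+\lambda\mathcal R(\hat Y)$ is strictly convex on a fixed ball around $Y$. ∎

**Proof of Theorem 2.** We have $\|W_1\|^2\ge\operatorname{tr}((G_0^*)^{-1}G_1)$. This is Lemma 10 if $x_1\cdot x_2\ge0$, and Lemma 13 with $\gamma_i=\|x_i\|^{-2}$ otherwise. In the latter case $G_1^*$ is diagonal, so each row of a matrix $A_1\in\mathcal F_m(G_1^*)$ has at most one nonzero entry. In both cases, every $A_1\in\mathcal F_m(G_1^*)$ is realized with equality by exactly one matrix, $W_1=A_1(G_0^*)^{-1}X^\top$.

Each $\mathcal F_m(G_l^*)$ contains $(G_l^*)^{1/2}$ padded with zero rows. Lemma 12 therefore describes all minimum-norm interpolants of any outputs with opposite signs, and Lemma 14 gives the stated form of $\Theta_\lambda^*(m)$. For an arbitrary positive diagonal $D$, the displayed weights have loss $\lambda/2$ times the displayed function. This identifies $D$. ∎

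**Proof of Theorem 3.** We first find the minimum-norm interpolants of outputs $\hat y_i$ near the labels. After replacing $x_i$ by $x_i/|\hat y_i|$, we may assume that the outputs are $\pm1$ and that $\Gamma=X^\top X$ is within $\varepsilon$ of $\Gamma^0$. We will show that the minimum is $R=R(G_0,(1,-1))$, where $G_0$ depends smoothly on $\Gamma$. Lemma 14 then finishes the proof, with $\lambda_0$ uniform near $\Gamma^0$.

For $(i,k)\in I_1\times I_2$, a superscript $ik$ denotes restriction to these two samples.

*Case $M_{12}<0$.* At $\Gamma^0$, Lemma 13 applies with $\gamma_i=(|I_c|M_{cc}+\sigma^2)^{-1}$ for $i\in I_c$. By continuity it applies near $\Gamma^0$. Put $G_0^{-1}=\operatorname{diag}(\|u_1\|^2,\|u_2\|^2)$, and draw $i\in I_1$ and $k\in I_2$ with probabilities proportional to $\gamma$. Then
$$\|W_1\|^2\ge\mathbb E\operatorname{tr}(G_0^{-1}G_1^{ik}),$$
so Lemma 12 gives $\|\theta\|^2\ge R$. Equality holds exactly when each row of $W_1$ is a nonnegative multiple of $u_1$ or $u_2$, and the resulting class-constant activations give equality in Lemma 12. This is (3).

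*Case $M_{12}>0$.* Let $\Lambda=\Gamma^{-1}$, let $J\in\{0,1\}^{n\times2}$ be the class indicator matrix, and put $Q=J^\top\Lambda J$ and $G_0=Q^{-1}$. At $\Gamma^0$,
$$G_0=M+\sigma^2\operatorname{diag}(1/|I_1|,\,1/|I_2|).$$
This matrix is strict. Inverting it and using $M_{12}^2\le M_{11}M_{22}$ gives $Q_{cc}/|I_c|<\sigma^{-2}$. Both facts persist uniformly for small $\varepsilon$.

Write $z_l(i)$ for column $i$ of $Z_l$. Decompose $z_1(i)=\bar z_{c(i)}+\eta_i$, where the columns of $\bar Z=(\bar z_1,\bar z_2)$ are the class averages. When all $\eta_i$ vanish, the problem is the two-sample problem with input Gram matrix $G_0$, whose value is $R$. It remains to prove that a minimum-norm interpolant $\theta$ has all $\eta_i=0$. We already know that $\|\theta\|^2\le R$.

*Step 1: averaging over pairs.* Let $\Xi=\max_{c,i}|\bar z_c\cdot\eta_i|$. On vectors that sum to zero within each class, $\Gamma^0$ acts as $\sigma^2I$. Therefore
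$$\|W_1\|^2=\operatorname{tr}(Z_1\Lambda Z_1^\top)\ge\operatorname{tr}(\bar ZQ\bar Z^\top)+(\sigma^{-2}-C\varepsilon)\sum_i\|\eta_i\|^2-C\varepsilon\Xi .$$
Define
$$s_{ik}=\operatorname{tr}\bigl(Z_1^{ik}Q(Z_1^{ik})^\top\bigr)+\sum_{l\ge2}\|W_l\|^2-R=\sum_jq_Q(z_j^{ik})+\Delta^{ik}\ge0,$$
where $z_j^{ik}$ are the rows of $Z_1^{ik}$ and $\Delta^{ik}$ is as in Lemma 12. The average of the first trace over all pairs is
$$\operatorname{tr}(\bar ZQ\bar Z^\top)+\sum_c\frac{Q_{cc}}{|I_c|}\sum_{i\in I_c}\|\eta_i\|^2 .$$
Combining these relations with $\|\theta\|^2\le R$ yields
$$S:=\sum_{i,k}s_{ik}+\sum_i\|\eta_i\|^2\le C\varepsilon\Xi . \tag{6}$$
In particular $S\le C\varepsilon$, so Lemma 12(3) applies to every pair.

*Step 2: the network is linear up to $O(S)$.* Let $w_{lj}$ be row $j$ of $W_l$. For every sample $i$ and every $l\le h$,
$$\sum_j\|w_{lj}\|\,(z_l(i)_j)_-\le CS. \tag{7}$$
For $l\ge2$, this is (4) applied to a pair containing $i$. For $l=1$, use the first inequality of (4), the bound $\|w_{1j}\|\le C(\|z_j^{ik}\|+\max_{i'}|(\eta_{i'})_j|)$, and Cauchy–Schwarz.

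It follows that $\|z_l(i)_-\|^2\le CS$. By Lemma 9, also $\|W_{l+1}z_l(i)_-\|\le CS$. Put $P=W_h\cdots W_2$. Since $z_+=z+z_-$,
$$z_h(i)=Pz_1(i)+O(S),\qquad W_{h+1}z_h(i)=f_\theta(x_i)+O(S).$$

*Step 3: $\Xi\le CS$.* Fix $i,i'\in I_1$ and $k\in I_2$, and put $g=z_h(k)_+$. Lemma 12(3) gives $\|g\|^2\ge1/C$ and $g\cdot z_h(i)_+=O(S)$. Since $g_j\le C\|w_{hj}\|$, (7) gives $g\cdot z_h(i)_-=O(S)$. The same bounds hold for $i'$.

Let $F$ be the $2\times m$ matrix with rows $W_{h+1}P$ and $g^\top P$, and let $v=z_1(i')-z_1(i)$. Then
$$Fv=O(S),\qquad FA_1^{ik}=\begin{pmatrix}1&-1\\0&\|g\|^2\end{pmatrix}+O(S),\qquad\|v\|=O(\sqrt S).$$
Write $v=A_1^{ik}t+v^\perp$ with $v^\perp$ orthogonal to the columns of $A_1^{ik}$. We have $\|W_2v^\perp\|\le(E_2^{ik})^{1/2}\|v\|=O(S)$. The matrix $FA_1^{ik}$ has bounded inverse, so $t=O(S)$, and hence $(A_1^{ik})^\top v=O(S)$.

Since $\bar Z=A_1^{ik}+O(\sqrt S)$, we obtain $\bar Z^\top v=O(S)$. Averaging over $i\in I_1$ gives $\bar Z^\top\eta_{i'}=O(S)$. The other class is symmetric.

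Now (6) reads $S\le C\varepsilon S$. For small $\varepsilon$ this forces $S=0$, so all $\eta_i$ vanish. ∎

**Proof of Proposition 4.** Consider one factor $\mathcal F_m(G)$. Suppose two rows $z,z'$ have positive second coordinates, ordered so that $z_1z_2'\ge z_1'z_2$. Rotate them to
$$z\cos t-z'\sin t,\qquad z\sin t+z'\cos t$$
until $\tan t=z_2/z_2'$. Both rows stay nonnegative, and the first ends on the first axis. Repeat this, and then merge the rows on the first axis by further rotations. We arrive at two nonzero rows determined by $G$, in some positions.

For $m=2$, the two placements have determinants of opposite signs, so there are exactly two components. For $m\ge3$, a row can be rotated into a zero row. These moves connect all placements, as in [1, 2, 8]. Now use (3). ∎

**Proof of Theorem 5.** If $G$ is diagonal, the columns of $A\in\mathcal F_m(G)$ have disjoint supports and prescribed norms. Thus $\dim\mathcal F_m(G)=m-2$.

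If $G_{12}>0$, then $G^{1/2}$ has positive entries. Splitting its rows gives an element of $\mathcal F_m(G)$ with positive entries. So $\mathcal F_m(G)$ contains a nonempty open subset of the manifold $\{A\mid A^\top A=G\}$, which has dimension $2m-3$.

By (3) and (5), the total is $(h-1)(2m-3)+(m-2)$ for acute data and $h(m-2)$ otherwise. ∎

**Proof of Proposition 6.** For $l\ge2$, take $A_l=(G_l^*)^{1/2}$ padded with zero rows. Let $A_1=(u,v)\in\mathcal F_m(G_1^*)$ have positive entries, and put $\zeta(t)=A_1^\dagger(u-tv)_+$. Then $\zeta(t)=(1,0)^\top+O(t)$, uniformly in $A_1$ and $m$. For $t$ in a fixed interval $(0,t_0)$, layers $2,\dots,h-1$ act linearly, so
$$f_\theta(x_1-tx_2)=\hat y_1\zeta_1(t)+\hat y_2\,\zeta_2(t)_+,\qquad \hat y_i=f_\theta(x_i).$$

Put $s_j=v_j/u_j$ and $s=u\cdot v/\|u\|^2$. Then $\zeta_2(t)$ is a positive multiple of
$$\sum_ju_j^2(s_j-s)(1-ts_j)_+\le(1-ts)_+\sum_ju_j^2(s_j-s)=0.$$
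Hence $f_\theta(x_1-tx_2)$ is a positive multiple of
$$\sum_j(u_j-s'v_j)(u_j-tv_j)_+,\qquad s'=u\cdot v/\|v\|^2>0.$$
The number $s'$ depends only on $G_1^*$. Taking $t_0<s'$, the breakpoints in $(0,t_0)$ are exactly the ratios $u_j/v_j$ in that interval.

Give $m-2$ rows the prescribed ratios and very small norms. For the other two rows, take the square root of what remains of $G_1^*$. They are close to the rows of $(G_1^*)^{1/2}$, so their ratios exceed $t_0$ if $t_0$ was chosen small enough. ∎

### B.3 Proofs for Subsection 2.3

**Proof of Theorem 7.** Let $G=I+\mathbf 1\mathbf 1^\top$. This matrix is strict, and $X_0=G^{1/2}$ has positive entries. The first $r$ inputs are the columns of $X_0$. Take an $\varepsilon$-net of $K=X_0[0,1]^r$ consisting of interior points, and multiply it by $\tau$ to obtain the remaining inputs. Put $Y=X$.

Constants below depend only on $h$ and $r$. We choose $\varepsilon$ small, then $\tau$ with $n\tau^2\le\varepsilon$, and then $\lambda_0=\varepsilon^2\tau^2$. Given $\lambda\le\lambda_0$, we allow each input and label to move by at most $\tau^2\lambda$. We also require that $X_0$ stays positive and that the other inputs stay in $\tau K$, where $X_0$ and $K$ now refer to the perturbed data.

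Let $\theta$ be a minimizer. Comparison with the network whose weights are padded identity matrices gives
$$L(\theta)\le\tfrac\lambda2(h+1)r+2\lambda^2. \tag{8}$$

*Step 1: every layer is nearly an isometry.* By (8), $\|\theta\|^2\le(h+1)r+4\lambda$, and all residuals are $O(\varepsilon\tau)$. The map $f_\theta$ is positively homogeneous and $C$-Lipschitz, so $\|f_\theta(x)-x\|\le C\varepsilon$ on $K$.

Fix a ball in $K$. Brouwer's theorem, applied to $x\mapsto x-f_\theta(x)+y$, shows that the image of this ball contains the concentric ball whose radius is smaller by $C\varepsilon$. Comparing volumes, some linear piece of $f_\theta$ has determinant at least $1-C\varepsilon$ in absolute value. That determinant is at most $\prod_l\prod_{i\le r}s_{li}$, where $s_{li}$ is the $i$-th largest singular value of $W_l$. Therefore
$$\sum_{l=1}^{h+1}\sum_{i=1}^r\bigl(s_{li}^2-1-\log s_{li}^2\bigr)\le C\varepsilon .$$
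The summands are nonnegative, so $\|W_l\|_{\rm op}\le1+C\sqrt\varepsilon$.

No layer expands distances by more than this factor, while $f_\theta$ preserves the distances among $0,x_1,\dots,x_r$ up to $C\varepsilon$. From now on, $Z_l,A_l,G_l$ refer to these $r$ samples. We conclude that $G_l=G+O(\sqrt\varepsilon)$, so the $G_l$ lie in a fixed compact set of strict matrices.

*Step 2: excess norm controls nonlinearity.* Define $T$ by $TX_0=f_\theta(X_0)$, and put
$$\Psi(T)=(h+1)\operatorname{tr}\bigl[(T^\top T)^{1/(h+1)}\bigr].$$
Apply Lemmas 10 and 11 with $G_{h+1}=X_0^\top T^\top TX_0$, using $\|W_{h+1}\|^2\ge\operatorname{tr}(G_h^{-1}G_{h+1})$. They give
$$S:=\|\theta\|^2-\Psi(T)\ge\sum_{l\le h}E_l\ge0.$$
Since $\Psi$ is smooth near $I$, (8) implies $\|T-I\|^2\le C\lambda\|T-I\|+C\lambda^2$. Thus $\|T-I\|\le C\lambda$.

For $x=X_0t\in K$, let $e_l$ be the preactivation of layer $l$ at $x$ minus $Z_lt$, and let $e_{h+1}=f_\theta(x)-Tx$. Then $e_1=0$. Every neuron satisfies $|(z\cdot t)_+-z_+\cdot t|\le z_-\cdot t$. Lemma 9 and (4) therefore give $\|e_{l+1}\|\le C\|e_l\|+CE_l$, and so
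$$\|f_\theta(x)-Tx\|\le CS\qquad(x\in K). \tag{9}$$

*Step 3: the excess is zero.* For any $T'$ near $I$, the equality path of Lemma 11 stays near $G$, so its matrices have entrywise positive square roots. Using these as activations gives a network of squared norm $\Psi(T')$ that equals $T'$ on $K$. Its loss is
$$\ell(T')=\tfrac12\|T'X-Y\|^2+\tfrac\lambda2\Psi(T').$$

For $i>r$, we have $\|Tx_i-y_i\|\le C\tau\lambda$, and (9) gives $\|f_\theta(x_i)-Tx_i\|\le C\tau S$. Hence
$$\ell(T)\ge L(\theta)\ge\ell(T)+\tfrac\lambda2S-Cn\tau^2\lambda S .$$
Since $n\tau^2\le\varepsilon$, this forces $S=0$.

It follows that $T$ minimizes $\ell$ on a fixed ball around $I$. There $\ell$ is strictly convex, so $T$ is the same for all minimizers. The equality cases of Lemmas 10 and 11 now give $\Theta_\lambda^*(m)\cong\prod_{l=1}^h\mathcal F_m(G_l)$, with the $G_l$ on the equality path determined by $T$.

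Each factor contains a matrix with positive entries, obtained by splitting the rows of $G_l^{1/2}$. It therefore contains a nonempty open subset of $\{A\mid A^\top A=G_l\}$ and has dimension $rm-r(r+1)/2$. ∎
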